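# A One-Edge Proof for Sum-of-Diameters Clustering Under Bilu-Linial Stability

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the theorem of Gao and Reyzin that single-linkage and complete-linkage, stopped at $k$ clusters, solve every 2-stable instance of sum-of-diameters clustering. Stretching one distance shows that every distance within an optimal cluster is smaller than every distance between optimal clusters. The theorem then follows by the pigeonhole principle. The argument also covers a case that the original proof omits. We then obtain the matching hardness result by a single direct reduction.**

## I. Introduction

In this paper, we simplify the analysis of **minimum sum-of-diameters (MSD)** clustering under **Bilu-Linial stability** [1], the promise that the optimum survives bounded multiplicative changes to the distances. The main theorem of Gao and Reyzin [2, Theorem III.2] states that single-linkage and complete-linkage both return the optimum of a 2-stable instance. Their proof stretches an entire cluster, relocates a point, derives a separation bound for each cluster, and carries these bounds through an induction.

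Our proof stretches one distance and needs one inequality (Lemma III.1). This gives a single threshold for the whole instance, below which lie all correct merges and above which lie all incorrect ones. In particular, two finished clusters cannot merge while a third is unfinished. The induction in [2] does not treat that case, and its separation bounds do not exclude it (Remark III.3).

Section III contains the entire proof and uses no outside results. Section IV shortens the matching lower bound of [2]. The Appendix treats their secondary theorem on **minimum sum-of-radii (MSR)** clustering.

Stable clustering has mostly been studied for center-based objectives [3]–[6]. Apart from [2], the closest work is that of Ravichandran and Reyzin [7], who solve MSR at every constant stability above 1. The idea of merging two optimal clusters and splitting a point off another is their merge-and-split exchange [7, Lemmas 3.5 and 3.6]. For radii, they construct a perturbation around a carefully chosen center, require the split cluster to differ from the merged ones, and use a separate separation lemma. Our observation is that diameters need none of these three steps.

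The passage from a distance gap to the correctness of linkage is standard (see e.g. [8]). The invariant we use for it is the one in [2], where it is credited to [4].

## II. Preliminaries

An instance consists of a metric space $(P,d)$ on $n$ points and an integer $1\le k\le n$. A $k$-clustering $\mathcal C$ is a partition of $P$ into $k$ nonempty clusters. We write

$$\rho(C):=\max_{x,y\in C}d(x,y),\qquad \operatorname{dist}(A,B):=\min_{a\in A,\,b\in B}d(a,b).$$

The MSD problem asks for a $k$-clustering minimizing $\operatorname{cost}_d(\mathcal C):=\sum_{C\in\mathcal C}\rho(C)$.

**Definition II.1** ($\gamma$-Perturbation). *A $\gamma$-perturbation of $d$ is a function $d'$ on $P\times P$ with $d\le d'\le\gamma d$. As in [2], it need not satisfy the triangle inequality.*

**Definition II.2** (Stability). *For $\gamma>1$, an instance is $\gamma$-stable if it has a $k$-clustering $\mathrm{OPT}$ such that $\operatorname{cost}_{d'}(\mathrm{OPT})<\operatorname{cost}_{d'}(\mathcal C)$ for every $\gamma$-perturbation $d'$ and every $k$-clustering $\mathcal C\ne\mathrm{OPT}$.*

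All perturbations used below are symmetric. Allowing at most $k$ clusters would not affect the results: making a point a singleton never increases the MSD cost, so a unique optimum uses all $k$ clusters.

## III. Solving MSD Under Stability

We first derive one inequality from stability and then apply it to both algorithms at once.

### A. A Gap Following From Stability

**Lemma III.1** (MSD gap). *In a $\gamma$-stable MSD instance, let $D$ be the largest diameter of an optimal cluster. If $u$ and $v$ lie in different optimal clusters, then $d(u,v)>(\gamma-1)D$.*

*Proof.* Assume $D>0$, since otherwise the claim is trivial. Choose $x,y$ in one optimal cluster with $d(x,y)=D$, and obtain $d'$ by multiplying this one distance by $\gamma$.

Form $\mathcal C$ from $\mathrm{OPT}$ by merging the clusters of $u$ and $v$ and then making $x$ a singleton. By the triangle inequality, the merge adds at most $d(u,v)$ to the $d$-cost, and the second step adds nothing. The result is a $k$-clustering that separates $x$ from $y$, so it differs from $\mathrm{OPT}$ and has the same cost under $d$ and $d'$. Hence

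$$\operatorname{cost}_d(\mathrm{OPT})+(\gamma-1)D=\operatorname{cost}_{d'}(\mathrm{OPT})<\operatorname{cost}_{d'}(\mathcal C)=\operatorname{cost}_d(\mathcal C)\le\operatorname{cost}_d(\mathrm{OPT})+d(u,v).\qquad\square$$

The proof has no cases: $x$ may lie in one of the merged clusters, and may even equal $u$ or $v$.

### B. Linkage on 2-Stable MSD Instances

**Algorithm 1** (Linkage). Start with $n$ singletons. While more than $k$ clusters remain, merge two clusters $A,B$ of least score, breaking ties arbitrarily. The score is $\operatorname{dist}(A,B)$ for *single-linkage* and $\rho(A\cup B)$ for *complete-linkage*.

Both versions clearly run in polynomial time.

**Theorem III.2** (Gao and Reyzin [2]). *For $\gamma\ge2$, single-linkage and complete-linkage both return $\mathrm{OPT}$ on every $\gamma$-stable MSD instance.*

*Proof.* Suppose that the current partition refines $\mathrm{OPT}$, as it does initially. If it has more than $k$ parts, then two of them lie in the same optimal cluster, and their score is at most $D$. Two parts in different optimal clusters have score greater than $D$ by Lemma III.1. The next merge therefore stays inside an optimal cluster. By induction, the output refines $\mathrm{OPT}$. Both have $k$ parts, so they are equal. $\square$

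This completes the proof of the main theorem. It applies unchanged to any score between $\operatorname{dist}(A,B)$ and $\rho(A\cup B)$, such as that of average-linkage.

**Remark III.3** (Why one threshold is needed). Given a current cluster $A$ inside an optimal cluster $C$, the induction in [2] finds a cheaper partner for $A$ in $C\setminus A$. No such partner exists when $A=C$.

To see that this case matters, take three points at mutual distance 2 and two further points $u,v$ at distance 1. Set all other distances to 5, and let $k=3$. The unique optimum consists of the triple, $\{u\}$ and $\{v\}$. It satisfies all three conclusions of [2, Lemma III.1] with $\gamma=2$, yet both algorithms begin by merging $u$ and $v$. Those conclusions alone therefore do not imply the theorem. Our Lemma III.1 shows that this instance is not 2-stable.

## IV. A Direct Lower Bound for MSD

### A. Hardness of Unique Satisfiability

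The lower bound rests on the following result, as it does in [2].

**Theorem IV.1** (Valiant and Vazirani [9]). *If a polynomial-time algorithm accepts every CNF formula with exactly one satisfying assignment and rejects every unsatisfiable one, then $\mathrm{NP}=\mathrm{RP}$.*

### B. Hardness Below Stability 2

**Theorem IV.2** (Gao and Reyzin [2]). *Fix $1<\gamma<2$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds the optimum of every $\gamma$-stable MSD instance.*

The collapse is written as $\mathrm P=\mathrm{NP}=\mathrm{RP}$ in [2]. The randomized reduction there yields $\mathrm{NP}=\mathrm{RP}$, which is also how [7] quotes the result.

The proof in [2] passes through 3SAT and Clique. We keep its 1-2 metric, due to Doddi et al. [10], but build it directly from the formula. The construction is Karp's clique reduction [11] combined with the familiar device of recording the *first* true literal of each clause.

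*Proof.* Let $f$ be a CNF formula with $m$ clauses. We may assume that no clause is empty and that $m\ge2$. For each clause $\ell_1\vee\dots\vee\ell_t$ and each $i\le t$, create a point with the label

$$\{\overline{\ell_1},\dots,\overline{\ell_{i-1}},\ell_i\}.$$

Two distinct points are at distance 2 if the union of their labels contains a literal and its negation, and at distance 1 otherwise. This is a metric. Let $n$ be the number of points and set $k=n-m+1$, so that $1\le k<n$.

A $k$-clustering costs 1 exactly when its only nonsingleton cluster has $m$ points and diameter 1. All other $k$-clusterings cost at least 2.

Points from the same clause are at distance 2, so an $m$-point set of diameter 1 takes one point from each clause. Its labels are jointly consistent. They extend to a satisfying assignment, and the chosen points mark the first true literal of each clause under that assignment. Conversely, the first true literals of any satisfying assignment give such a set.

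Thus no $k$-clustering costs 1 if $f$ is unsatisfiable, and exactly one does if $f$ is uniquely satisfiable. In the latter case the instance is $\gamma$-stable: after any $\gamma$-perturbation, that clustering costs at most $\gamma<2$ and all others cost at least 2. Run the supposed algorithm up to its polynomial time bound, and accept if and only if it outputs a $k$-clustering of cost 1. Theorem IV.1 gives $\mathrm{NP}=\mathrm{RP}$. $\square$

## Appendix

The case described in Remark III.3 also arises in the proof of the MSR theorem [2, Theorem III.3]. We give a complete proof of that theorem here, without claiming a simplification. Nothing above depends on it.

The radius of $C$ is $r(C):=\min_{c\in C}\max_{p\in C}d(c,p)$, and a minimizing $c$ is a *center*. Cost and stability are now defined with $r$ in place of $\rho$. Case 1 below uses a capped perturbation like that of [6]. Case 2 uses the split perturbation of [7, Lemma 3.5], which we reprove.

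**Lemma A.1** (MSR gap). *In a $\gamma$-stable MSR instance with $\gamma\ge2$, let $R$ be the largest optimal radius. If $u$ and $v$ lie in different optimal clusters, then $d(u,v)>(\gamma-1)R$.*

*Proof.* Suppose that $d(u,v)\le(\gamma-1)R$, so $R>0$. Let $A\ni u$ and $B\ni v$ be the two optimal clusters, named so that $r(B)\le r(A)$. We perturb distances inside one cluster of radius $R$ so that its radius becomes $\gamma R$. We then exhibit a different $k$-clustering of perturbed cost at most $\operatorname{cost}_d(\mathrm{OPT})+(\gamma-1)R$, contradicting stability.

*Case 1: $r(A)=R$.* Inside $A$, set $d'=\min\{\gamma d,\gamma R\}$. This is a $\gamma$-perturbation because distances in $A$ are at most $2R\le\gamma R$, and it gives $A$ radius $\gamma R$. Merge $A$ with $B$, and make some point of $A\setminus\{u\}$ a singleton. Measured from $u$, the rest of the merged cluster has perturbed radius at most

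$$\max\{\gamma R,\ d(u,v)+2r(B)\}\le r(A)+r(B)+(\gamma-1)R.$$

*Case 2: $r(A)<R$.* Some third optimal cluster $C$ has radius $R$. Call a pair in $C$ *long* if its distance is at least $R$. Every point of $C$ lies in a long pair. Choose a center $c$ lying in the fewest long pairs among all centers, and a long pair $\{c,x\}$. Multiply all distances in $C$ by $\gamma$, except those between $c$ and $C\setminus\{x\}$.

Suppose that some $p\in C$ lies in no stretched long pair. Then $p\ne c,x$, and its only long pair is $\{p,c\}$, which has length exactly $R$. So $p$ is a center in one long pair while $c$ lies in at least two, contrary to the choice of $c$. Hence $C$ has perturbed radius $\gamma R$, whereas $C\setminus\{x\}$ has perturbed radius at most $R$.

Make $x$ a singleton and merge $A$ with $B$. Measured from $u$, the merged cluster has radius at most

$$\max\{2r(A),\ d(u,v)+2r(B)\}\le r(A)+r(B)+(\gamma-1)R.\qquad\square$$

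**Theorem A.2** (Gao and Reyzin [2]). *On a $\gamma$-stable MSR instance, single-linkage returns $\mathrm{OPT}$ if $\gamma\ge2$, and complete-linkage returns $\mathrm{OPT}$ if $\gamma\ge3$.*

*Proof.* Suppose that the current partition refines $\mathrm{OPT}$ and has more than $k$ parts. Some optimal cluster contains two parts, and we may choose one of them to contain its center. Their score is at most $R$ for single-linkage and at most $2R$ for complete-linkage, hence at most $(\gamma-1)R$ in either case. By Lemma A.1, parts in different optimal clusters score more. We conclude as in Theorem III.2. $\square$
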